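# Multi-label classification: is subset accuracy really hard to optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Accuracy (SA) credits a multi-label classifier only when all $c$ labels are correct. The usual efficient algorithms for SA come with bounds in terms of a surrogate risk, and these can be vacuous when the best achievable accuracy is below one half. We give a polynomial-time approximation scheme for the measure itself. For every distribution, and every class of label-wise classifiers or classifier chains with $N$ base classifiers per label, our algorithm attains Subset Loss at most $(1+\alpha)\mathrm{OPT}+\epsilon$ in time $(cN/\alpha)^{O(1/\sqrt\alpha)}\mathrm{poly}(1/\epsilon)$. The result extends to large-margin kernel classifiers, with time still polynomial in $c$. The exponent is optimal for convex relaxations: the dimension needed for the factor $1+\alpha$ is $(cN)^{\Theta(1/\sqrt\alpha)}$. We also compare SA with Hamming Loss (HL). For label-wise classes, every weighted combination of the two losses has an approximation scheme. For chains, HL cannot be efficiently approximated within $c^{1-\gamma}$ for any $\gamma>0$ if pseudorandom functions exist, so SA is the easier measure.

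## 1 Introduction

Multi-label classification (MLC) is commonly evaluated by Hamming Loss (HL) and Subset Accuracy (SA). HL is an average over labels. SA requires the whole label vector to be correct, and its Bayes classifier is the mode of a distribution on $2^c$ vectors [2].

Wu and Zhu [1] studied both measures for constrained hypothesis classes. They proposed a convex surrogate $L_s$ for SA and bounded each measure by surrogate risks. They also observed that the leading terms of their SA bounds may be near or above $1$, and asked whether $L_s$ suffices to find the joint mode. The alternatives they discuss, structured SVM and Label Powerset, range over all $2^c$ vectors. This leaves a basic question: *can an efficient algorithm be almost as good, in SA, as the best classifier in the class?*

Later work addresses neighbouring questions. Statistical learnability and sample complexity are studied in [4, 5]. Exact convex calibration requires $2^c-1$ scores [6], and fewer suffice under low noise [7]. The $\mathcal H$-consistency bounds of [8] contain minimizability gaps, which need not vanish for a constrained class.

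The closest computational results concern stochastic autoregressive models of length $c$ under squared Hellinger distance. There, token-by-token objectives lose a factor $\Omega(c)$, and constant factors are cryptographically hard for linear models [9]. Efficient proper learners for those models lose $\Theta(\sqrt c)$ [10]. For Subset Loss, we know of no earlier polynomial-time, distribution-free guarantee with a constant factor below $2$, even with two base classifiers per label. A factor of $2$ says nothing when the best accuracy is below $1/2$. The accuracies reported in [1] are in that range on five of the six datasets.

This paper answers the question affirmatively, both for label-wise classifiers and for classifier chains [3]. The algorithm is a kernel Perceptron with a beam-search decoder. It uses interactions among only $O(1/\sqrt\alpha)$ base classifiers at a time, whatever the value of $c$. Table 1 lists the results.

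**Table 1.** Guarantees of the form $C\cdot\mathrm{OPT}+\epsilon$ for Subset Loss, with $N$ base classifiers per label. Polynomial dependence on $1/\epsilon$ is omitted. Section 4.3 explains the first three rows.

| Method | Factor $C$ | Cost |
|---|---|---|
| Fit one label at a time | $c$ | time $\mathrm{poly}(c,N)$ |
| Surrogate $L_s$ of [1] | $2$ | time $\mathrm{poly}(c,N)$ |
| Exhaustive search | $1$ | time $N^c\,\mathrm{poly}(c,N)$ |
| **Theorem 2** | $1+\alpha$ | time $(cN/\alpha)^{O(1/\sqrt\alpha)}$ |
| **Any convex relaxation (Theorem 6)** | $1+\alpha$ | dimension $(cN)^{\Omega(1/\sqrt\alpha)}$ |

We make three contributions: (1) an approximation scheme for agnostic learning under Subset Loss, for finite, fixed-dimensional linear and large-margin kernel classes; (2) a computational comparison of HL and SA; and (3) a matching lower bound for convex relaxations, with hardness results for proper and for fully polynomial schemes.

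Section 2 fixes the setting and Section 3 develops the algorithm. Sections 4, 5 and 6 present the three contributions in turn. Sections 7 and 8 discuss and conclude. Full proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[\![\cdot]\!]$ for the indicator. Let $\mathcal Y=\{\pm1\}^c$, and let $\mathcal V$ be the set of sign strings of length less than $c$, including the empty string. A string $a$ has length $|a|$ and prefixes $a_{<j}=(a_1,\dots,a_{j-1})$. Running times count exact arithmetic operations, square roots, and evaluations of kernels or base classifiers. Throughout, $\alpha,\epsilon,\delta\in(0,1/2]$.

### 2.1 Problem setting

The learner receives $n$ i.i.d. examples from an arbitrary distribution $D$ on $\mathcal X\times\mathcal Y$.

A *classifier chain* is a function $h:\mathcal X\times\mathcal V\to\{\pm1\}$. Its prediction $h(x)=\hat y$ is defined by $\hat y_j=h(x,\hat y_{<j})$. By induction,
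$$h(x)=y\iff h(x,y_{<j})=y_j\ \text{ for all } j\in[c].\tag{1}$$
The $j$-th *base classifier* $h_j$ is the restriction of $h$ to prefixes of length $j-1$. The chain is *label-wise* if every $h_j$ ignores the prefix, as in [1]. Given base classes $\mathcal B_j$, we put $\mathcal H=\mathcal B_1\times\dots\times\mathcal B_c$. A learner is *proper* if it outputs a member of $\mathcal H$.

### 2.2 Evaluation measures

For a possibly randomized classifier $H$, the expected Hamming Loss and Subset Loss are
$$R^h(H)=\frac1c\sum_{j=1}^c\Pr[H(x)_j\ne y_j],\qquad R^s(H)=\Pr[H(x)\neq y].$$
SA equals $1-R^s$, and $R^h\le R^s\le cR^h$ [1, Lemma 2].

## 3 Analysis techniques

This section constructs the algorithm and states the theorem behind our learning guarantees. Fix $\tau\in(0,1/4]$ and put
$$k=6\lceil 22/\sqrt\tau\,\rceil .$$

**Assumption 1** (The comparison class). A map $\phi:\mathcal X\times\mathcal V\to\mathbb H$ into a Hilbert space satisfies $\|\phi\|\le1$, and its kernel can be evaluated. The class $\mathcal F$ consists of the functions $f=\langle W,\phi\rangle$ with $\|W\|^2\le B$ and $|f|\le 1$.

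For $f\in\mathcal F$ define
$$L_\tau(f;x,y)=\min\Big\{1,\ \tau^{-1}\max_{j\in[c]}\big(1-y_jf(x,y_{<j})\big)\Big\},\qquad R_\tau(f)=\mathbb E\,L_\tau(f;x,y).$$
By (1), this is exactly the Subset Loss when $f$ is $\pm1$-valued.

Introduce a variable $s_v\in\{\pm1\}$ for each $v\in\mathcal V$, representing the decision of a chain after the prefix $v$. We say that $s$ *follows* a string $a$ if $s_{a_{<j}}=a_j$ for all $j\le|a|$. A *polynomial* is a real function of $s$, identified with its multilinear expansion $g=\sum_S\hat g(S)\prod_{v\in S}s_v$.

A *certificate for $a$* is a polynomial of degree at most $k$, in at most $2/\tau-1$ variables, with $0\le g\le 3$ and with $g(s)\ge1$ whenever $s$ follows $a$. It is also a certificate for every extension of $a$.

**Lemma 1** (Certificates for a short list; full proof in Appendix A.1). *Let $A$ be a set of $m$ sign strings of a common length at most $c$, where $1\le m\le2/\tau$. For each $a\in A$ there is a certificate $g_a^A$ for $a$, of degree less than $k$ and in at most $m-1$ variables, such that*
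$$\sum_{a\in A}g^A_a\equiv1+(m-1)\tau.\tag{2}$$
*These polynomials can be computed in time $\mathrm{poly}(c)\,\tau^{-O(k)}$.*

The indicators of the leaves of a decision tree for $A$ would give degree $O(1/\tau)$. The square-root saving comes from known results in quantum query complexity. One of $m$ given strings can be identified with $O(\sqrt m)$ queries [11], as can the leaf of a tree with $m$ leaves [12], and query algorithms yield polynomials [15]. Our proof uses only linear algebra. It combines weighted trees as in [12, 13] with the iteration of Belovs and Yolcu [14].

**The decoder.** The input is any linear functional $\mu$ on polynomials with $\mu(1)=1$. It need not be an expectation, or even be positive.

1. Let $A$ contain only the empty string.
2. For $j=1,\dots,c$:
   - Replace each string in $A$ by its two one-symbol extensions.
   - While some $a\in A$ has $\mu(g_a^A)\le2\tau$, assign $g_y=g_a^A$ to all $y\in\mathcal Y$ extending $a$, remove $a$ from $A$, and recompute the polynomials.
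3. For $y\in A$, put $g_y=g_y^A$ and $Q(y)=(\mu(g_y)-\tau)/(1-\tau)$. Put $Q(y)=0$ elsewhere.

**Lemma 2** (The property of the decoder; full proof in Appendix A.2). *The decoder uses Lemma 1 $O(c/\tau)$ times. Its output $Q$ is a probability distribution. For every $y\in\mathcal Y$, the polynomial $g_y$ is a certificate for $y$ and*
$$(1-2\tau)\,(1-Q(y))\le1-\mu(g_y).\tag{3}$$

Inequality (3) bounds the loss of the decoder by an affine function of $\mu$. When $\mu$ is evaluation at a chain, that same function is at most the loss of the chain. Each $y$ is removed at most once, so no error accumulates over the $c$ rounds.

**The algorithm $\mathcal A^\tau$.** Order $\mathcal V$ arbitrarily and let $\mathbb T=\bigoplus_{i=1}^k\mathbb H^{\otimes i}$. For $\theta\in\mathbb T$ and $g$ of degree at most $k$, define
$$\Phi(g,x)=\sum_{S\ne\emptyset}\hat g(S)\bigotimes_{v\in S}\phi(x,v),\qquad \mu_{\theta,x}(g)=\hat g(\emptyset)+\langle\theta,\Phi(g,x)\rangle .$$
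Let $G=3(2/\tau)^{k/2}$, $M=(B+1)^{k/2}$ and $\eta=M/(G\sqrt n)$. Start from $\theta_1=0$. On the $t$-th example, decode $\mu_{\theta_t,x_t}$, let $g_t$ be the certificate assigned to $y_t$, and set
$$\theta_{t+1}=\theta_t+\eta\,\Phi(g_t,x_t).$$
The output classifier $H$ draws $t\in[n]$ uniformly, decodes $\mu_{\theta_t,x}$, and samples from $Q$.

Extending and pruning prefixes is a classical device [16], and updating where the true sequence leaves a beam is due to Collins and Roark [17]. What is new here is the pruning rule and its guarantee (3), which needs no separability assumption.

**Theorem 1** (The base theorem; full proof in Appendix A.3). *Under Assumption 1, with probability at least $1-\delta$, the output of $\mathcal A^\tau$ satisfies*
$$(1-2\tau)R^s(H)\le\inf_{f\in\mathcal F}R_\tau(f)+3\sqrt{\frac{(2(B+1)/\tau)^k}{n}}+\sqrt{\frac{2\log(1/\delta)}n}.$$
*Training and prediction take time at most $n^2\,\mathrm{poly}(c)\,\tau^{-O(k)}$.*

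## 4 Learning guarantees for Subset Loss

We apply Theorem 1 first to finite base classes and then to the kernel classes of [1].

### 4.1 Finite and linear base classes

**Theorem 2** (Approximation scheme for Subset Loss). *Let $\mathcal H$ be a class of chains with $|\mathcal B_j|\le N$ for all $j$. There is a learner that, for every distribution $D$, with probability at least $1-\delta$ outputs $H$ with*
$$R^s(H)\le(1+\alpha)\min_{h\in\mathcal H}R^s(h)+\epsilon .\tag{4}$$
*Its sample size, training time and prediction time are $(cN/\alpha)^{O(1/\sqrt\alpha)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

*Proof.* Let $\mathbb H=\bigoplus_j\mathbb R^{\mathcal B_j}$. For $|v|=j-1$, let $\phi(x,v)$ equal $N^{-1/2}(b(x,v))_{b\in\mathcal B_j}$ in block $j$ and zero elsewhere. A chain $h$ equals $\langle W,\phi\rangle$, where the only nonzero entry in block $j$ of $W$ is $\sqrt N$ at $h_j$. Thus $h\in\mathcal F$ with $B=cN$, and $R_\tau(h)=R^s(h)$.

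Take $\tau=\alpha/4$, so that $(1-2\tau)^{-1}\le1+\alpha$. Choose $n$ so that the last two terms in Theorem 1 sum to at most $\epsilon/2$. ∎

A deterministic output is also possible. By Markov's inequality, fixing the internal randomness of $H$ increases its risk by at most $\epsilon$ with probability at least $\epsilon/2$. A validation sample can then select among $O(\epsilon^{-1}\log(1/\delta))$ draws.

**Corollary 1** (Linear classifiers without a margin; full proof in Appendix B.1). *For fixed $d$ and $\alpha$, guarantee (4) is attainable for label-wise halfspaces in $\mathbb R^d$, with an infimum in place of the minimum, in time $\mathrm{poly}(c,1/\epsilon,\log(1/\delta))$.*

### 4.2 Kernel-based classes

Let $\phi_0$ be a feature map on $\mathcal X\times\mathcal V$ with kernel $\kappa$ and $\|\phi_0\|\le r$. Consider scores $f_j=\langle w_j,\phi_0\rangle$ with $\max_j\|w_j\|\le\Lambda$, where $\Lambda r\ge1$. When $\phi_0$ ignores the prefix, this class contains the hypothesis set of [1]. Define the margin version of Subset Loss by
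$$R^s_{\rm mar}(f)=\Pr\big[\exists j:\ y_jf_j(x,y_{<j})<1\big].$$
An example costs at most $1$, however many labels violate the margin and however badly.

**Theorem 3** (Approximation scheme for kernel classes). *For $\epsilon\le\alpha$, there is a learner that, for every $D$, with probability at least $1-\delta$ attains*
$$R^s(H)\le(1+\alpha)\inf_fR^s_{\rm mar}(f)+\epsilon .$$
*Its sample size and time are $(c\,\epsilon^{-\Lambda r})^{O(1/\sqrt\alpha)}\,\mathrm{poly}(\log(1/\delta))$.*

*Proof* (sketch; full proof in Appendix B.2). Compose each score with a polynomial approximation of the sign function, using the kernel of [20]. A certificate reads only $O(1/\tau)$ variables, so the required precision does not depend on $c$. ∎

### 4.3 Comparisons

Suppose each label is fitted separately, using the true prefixes in the case of a chain. Each fitted label then has error at most $\mathrm{OPT}=\min_hR^s(h)$, up to estimation error. A union bound gives the factor $c$.

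Next, minimize the hinge surrogate $L_s=\max_j(1-y_jf_j)_+$ of [1] over convex combinations of base classifiers. This surrogate dominates the Subset Loss and equals twice that loss on $\mathcal H$, which gives the factor $2$.

Exhaustive empirical risk minimization has factor $1$ but examines $N^c$ classifiers. If the best classifier has accuracy $0.20$, the first two guarantees are empty. Theorem 2 guarantees accuracy $0.19$ in time polynomial in $c$ and $N$.

## 5 Learning guarantees between Hamming and Subset Loss

The computational relationship between the two measures depends on whether base classifiers can read earlier labels.

### 5.1 Label-wise classes

**Theorem 4** (Optimize both measures; full proof in Appendix C.1). *Let $\mathcal H$ be label-wise with $|\mathcal B_j|\le N$, and let $\lambda\in[0,1]$. With the resources of Theorem 2, one can output $H$ such that, with probability at least $1-\delta$,*
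$$\lambda R^h(H)+\frac{1-\lambda}{1+\alpha}R^s(H)\le\min_{h\in\mathcal H}\big[\lambda R^h(h)+(1-\lambda)R^s(h)\big]+\epsilon .$$

The proof strengthens the decoder so that it preserves all label marginals while still satisfying (3). Every weighted trade-off available in the class can therefore be approached efficiently.

### 5.2 Classifier chains

For chains, Theorem 2 and the inequalities $R^h\le R^s\le cR^h$ give
$$R^h(H)\le(1+\alpha)\,c\min_hR^h(h)+\epsilon.$$
The exponent of $c$ cannot be lowered.

**Theorem 5** (Hardness of Hamming Loss for chains; full proof in Appendix C.2). *Assume that pseudorandom functions exist, and fix $\gamma\in(0,1)$. There are classes of chains on $\{\pm1\}^d$, with $N\le(d+c+2)^2$, for which no learner with training and prediction time $\mathrm{poly}(c,d)$ guarantees*
$$R^h(H)\le c^{1-\gamma}\min_{h\in\mathcal H}R^h(h)+1/8$$
*with probability $3/4$ for every distribution.*

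## 6 Lower bounds

### 6.1 The dimension of convex relaxations

Let $\mathcal X$ be finite, and let $R^s_*$ denote the Bayes Subset Loss under $D$. A *convex $\alpha$-relaxation* of $\mathcal H$ in dimension $q$ consists of a convex set $\mathcal W\subseteq\mathbb R^q$ and real losses $L(w;x,y)$, convex in $w$, such that for every $D$,
$$R^s_*\ \le\ \inf_{w\in\mathcal W}\mathbb E_D\,L(w;x,y)\ \le\ (1+\alpha)\min_{h\in\mathcal H}R^s(h).\tag{5}$$
The left inequality holds whenever the surrogate bounds the Subset Loss of some decoded classifier, as in [1]. We place no restriction on the features, the form of the loss or the decoder.

**Theorem 6** (The optimal dimension; full proof in Appendix D.1).

1. *Every class of chains with $|\mathcal B_j|\le N$ has a convex $\alpha$-relaxation of dimension $(cN+1)^{O(1/\sqrt\alpha)}$.*
2. *Let $\alpha\le1/20$, $c\ge\alpha^{-2}$ and $N\ge2$. There is a label-wise class with $|\mathcal B_j|\le N$ for which every convex $\alpha$-relaxation satisfies*
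$$q+1\ge\tfrac1{121}\,(cN)^{1/(24\sqrt\alpha)}.$$
*This remains true if the right side of (5) is weakened to $\min_hR^s(h)+\alpha$.*

The lower bound extracts a low-rank matrix from an arbitrary relaxation and then uses Sherstov's pattern matrix method [23]. Approximate rank was used earlier to limit regression-based agnostic learning [24]. By contrast, HL on a label-wise class has an exact relaxation of dimension $cN$, obtained by mixing base classifiers.

### 6.2 Proper and fully polynomial schemes

**Theorem 7** (Two computational limits; full proof in Appendix D.2).

1. *Unless $\mathrm{NP}=\mathrm{RP}$, there is a constant $\alpha>0$ for which no proper learner attains (4) for label-wise halfspaces in $\mathbb R^2$ in time $\mathrm{poly}(c,1/\epsilon)$.*
2. *Suppose a learner attains (4) for all finite label-wise classes, with $\epsilon=\alpha$ and $\delta=1/4$, in training and prediction time $T(c,N,\alpha)$. Then $t$-sparse parities of $N$ uniform bits with noise rate $1/4$ can be distinguished from random labels in time $2^{O(t)}\,(N+T(t,N,2^{-t-3}))$.*

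Part 1 shows that Corollary 1 needs an improper learner. Under the conjecture that sparse noisy parities require time $N^{\Omega(t)}$, part 2 forces every approximation scheme to have exponent $\Omega(\log(1/\alpha))$.

## 7 Discussions

**Strengths of the analysis.** The decision-theoretic view [2] suggests that optimizing SA requires modelling the joint label distribution. Our results show that competing with a constrained class requires much less. Interactions of order $O(1/\sqrt\alpha)$ and a beam of width $O(1/\alpha)$ suffice for any number of labels and any dependence among them. There is no conflict with the hardness results of [9, 10], which concern stochastic comparators and a different loss.

**Limitations of the analysis.** The constant in $k$ is large. We make no claim of practical efficiency and report no experiments. For moderate $\alpha$, the leaf indicators mentioned after Lemma 1 have smaller degree. Theorem 3 is exponential in $\Lambda r$, as is the single-label algorithm of [20]. Finally, Theorem 6 concerns relaxations of the form (5). For unrestricted algorithms, the best exponent remains open between the conditional bound $\Omega(\log(1/\alpha))$ and our $O(1/\sqrt\alpha)$.

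## 8 Conclusions

For the classes studied here, Subset Loss can be learned agnostically within any constant factor above $1$, in time polynomial in the number of labels. The optimal exponent for convex relaxations is $\Theta(1/\sqrt\alpha)$. For label-wise classes, Subset Loss can be optimized together with Hamming Loss. For chains, only Subset Loss has an approximation scheme, assuming pseudorandom functions exist.

## Broader Impact

The results are mathematical and involve no data or deployed system. They may inform the design of learners evaluated by exact match.

## Appendix A. Analysis techniques

### A.1 Proof of Lemma 1

For $m=1$, take $g_a^A=1$. Assume $m\ge2$.

**Weights.** Let $m_v$ be the number of strings in $A$ with prefix $v$, and write $vb$ for $v$ extended by the sign $b$. Call $v$ *branching* if $m_{v+},m_{v-}\ge1$. The set $V$ of branching prefixes has $m-1$ elements.

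For $v\in V$ put $d_{v,b}=\sqrt{m_v}-\sqrt{m_{vb}}$. Then
$$d_{v,+}d_{v,-}=\frac{m_{v+}m_{v-}}{(\sqrt{m_v}+\sqrt{m_{v+}})(\sqrt{m_v}+\sqrt{m_{v-}})}\ge\frac{m_v-1}{4m_v}\ge\frac18 .$$
Define $\rho_{v,b}>0$ by $\rho_{v,b}^2=d_{v,b}/(2\sqrt{d_{v,+}d_{v,-}})$. This gives $\rho_{v,+}\rho_{v,-}=1/2$ and $\rho_{v,b}^2\le\sqrt2\,d_{v,b}$.

For $a\in A$ define $u_a,\tilde u_a\in\mathbb R^V$ as follows. If $vb$ is a prefix of $a$, put $u_a(v)=\rho_{v,b}$ and $\tilde u_a(v)=b\rho_{v,b}$. All other entries are zero. The numbers $d_{v,b}$ telescope along $a$, so
$$\|u_a\|^2\le\sqrt2(\sqrt m-1)\le\sqrt{2(m-1)}.\tag{6}$$

**An isometry.** For $a\neq a'$, only their longest common prefix $v$ contributes to $\langle u_a,u_{a'}\rangle-\langle\tilde u_a,\tilde u_{a'}\rangle$. Its contribution is $2\rho_{v,+}\rho_{v,-}=1$. For $a=a'$ the difference is zero. Hence
$$1+\langle\tilde u_a,\tilde u_{a'}\rangle=[\![a=a']\!]+\langle u_a,u_{a'}\rangle .$$
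Let $e_a$ be the standard basis of $\mathbb R^A$. The families $(1,\tilde u_a)$ and $(e_a,u_a)$ have the same positive definite Gram matrix. The first is therefore a basis of the $m$-dimensional space $\mathbb R\oplus\mathbb R^V$, and
$$U(1,\tilde u_a)=(e_a,u_a)$$
defines a linear isometry into $\mathbb R^A\oplus\mathbb R^V$.

**Iteration.** Let $K=k/6$, and write $(s\odot w)(v)=s_vw(v)$. Put $w_0=0$ and
$$(o_t,w_t)=U(1,s\odot w_{t-1}),\qquad t=1,\dots,K.$$
The entries of $o_t$ and $w_t$ have degree at most $t-1$ in $(s_v)_{v\in V}$. Since $U$ is an isometry, $\sum_t\|o_t\|^2+\|w_K\|^2=K$. Thus the polynomials
$$p_a=\frac1K\Big(\sum_{t=1}^Ko_t(a)^2+\frac{\|w_K\|^2}m\Big)$$
are nonnegative, sum to $1$, and have degree at most $2K-2$.

Suppose $s$ follows $a$. Then $s\odot u_a=\tilde u_a$, so
$$(o_t-e_a,\ w_t-u_a)=U\big(0,\ s\odot(w_{t-1}-u_a)\big).$$
Taking squared norms and summing gives
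$$\sum_t\|o_t-e_a\|^2+\|w_K-u_a\|^2=\|u_a\|^2.$$
In particular $\|w_K\|\le2\|u_a\|$. By (6),
$$1-p_a=\sum_{a'\ne a}p_{a'}\le\frac{\sum_t\|o_t-e_a\|^2+\|w_K\|^2}K\le\frac{5\sqrt{2(m-1)}}K .$$

**Amplification.** Draw three elements independently from the distribution $(p_a)_{a\in A}$. Return a repeated element if there is one, and the first element otherwise. The probability $\pi_a$ of returning $a$ is cubic in the $p_{a'}$, so its degree is less than $k$. Also $\pi_a\ge0$ and $\sum_a\pi_a=1$.

Put $z=(m-1)\tau\in[0,2]$. If $s$ follows $a$, then $K^2\ge484/\tau$ gives
$$1-\pi_a\le3(1-p_a)^2\le150(m-1)/K^2\le z/3 .$$
Set $g_a^A=(1+z)\pi_a$. These polynomials lie in $[0,3]$ and satisfy (2). They are certificates because $(1+z)(1-z/3)\ge1$ on $[0,2]$.

Every polynomial in the construction has at most $m^k$ monomials, which gives the running time. ∎

### A.2 Proof of Lemma 2

A list with one element has $\mu(g_a^A)=1>2\tau$, so the list is never empty. If pruning stops with $m$ strings, applying $\mu$ to (2) gives $2\tau m<1+(m-1)\tau$. Hence $m<1/\tau$. After the next extension the list has fewer than $2/\tau$ strings. Lemma 1 therefore always applies, and it is used $O(1/\tau)$ times per round.

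On the final list $Q$ is positive, and (2) gives
$$\sum_yQ(y)=\frac{1+(m-1)\tau-m\tau}{1-\tau}=1.$$
If $y$ is on this list, then $1-\mu(g_y)=(1-\tau)(1-Q(y))$, which implies (3). Otherwise exactly one prefix of $y$, possibly $y$ itself, was removed. Its certificate is a certificate for $y$ and satisfies $1-\mu(g_y)\ge1-2\tau$. This again implies (3). ∎

### A.3 Proof of Theorem 1

Fix $f=\langle W,\phi\rangle\in\mathcal F$ and put $\theta^*=(W,W^{\otimes2},\dots,W^{\otimes k})$. Then $\|\theta^*\|\le M$ and
$$\mu_{\theta^*,x}(g)=\sum_S\hat g(S)\prod_{v\in S}f(x,v)=\mathbb E\,g(s),$$
where the $s_v$ are independent signs with means $f(x,v)$.

Let $g$ be a certificate for $y$. It is at least $1$ whenever $s_{y_{<j}}=y_j$ for those prefixes $y_{<j}$ on which it depends. There are fewer than $2/\tau$ such conditions, and the $j$-th fails with probability $(1-y_jf(x,y_{<j}))/2$. A union bound and $g\ge0$ yield
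$$1-\mu_{\theta^*,x}(g)\le L_\tau(f;x,y).\tag{7}$$

A certificate has at most $(2/\tau)^k$ monomials, and $\sum_S\hat g(S)^2\le9$ by Parseval's identity. Hence $\|\Phi(g,x)\|\le\sum_S|\hat g(S)|\le G$.

Write $\Phi_t=\Phi(g_t,x_t)$. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping, as in [18], gives
$$\sum_{t=1}^n\langle\theta^*-\theta_t,\Phi_t\rangle\le\frac{M^2}{2\eta}+\frac{\eta nG^2}2=GM\sqrt n .\tag{8}$$
Let $Q_t$ be the distribution decoded at step $t$, and put
$$Z_t=(1-2\tau)(1-Q_t(y_t))-L_\tau(f;x_t,y_t)\in[-1,1].$$
By (3) and (7), $Z_t\le\langle\theta^*-\theta_t,\Phi_t\rangle$. So $\sum_tZ_t\le GM\sqrt n$ for every sequence of examples.

We finish with the online-to-batch argument of [19]. The average over $t$ of the conditional expectation of $Z_t$, given the first $t-1$ examples, is $(1-2\tau)R^s(H)-R_\tau(f)$. The Azuma–Hoeffding inequality shows that, with probability at least $1-\delta$,
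$$(1-2\tau)R^s(H)\le R_\tau(f)+\frac{GM}{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}n}.$$
The output $H$ does not depend on $f$. Along a sequence whose risks decrease to the infimum, these events are nested. Their intersection therefore also has probability at least $1-\delta$.

For the running time, store $\theta_t$ as the list of pairs $(g_i,x_i)$ with $i<t$. An inner product $\langle\Phi(g,x),\Phi(g',x')\rangle$ is a sum of $\tau^{-O(k)}$ products of kernel values. By Lemmas 1 and 2, one decoding costs $n\,\mathrm{poly}(c)\,\tau^{-O(k)}$. ∎

## Appendix B. Learning guarantees for Subset Loss

### B.1 Proof of Corollary 1

Symmetric differences of two halfspaces have VC dimension $O(d)$. Draw
$$n_0=O\big((c/\epsilon)(d\log(c/\epsilon)+\log(1/\delta))\big)$$
inputs. By the $\epsilon$-net theorem [28], with probability at least $1-\delta/2$, any two halfspaces that agree on these inputs disagree with probability at most $\epsilon/(4c)$.

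Halfspaces induce $n_0^{O(d)}$ labelings of the inputs. For fixed $d$, one representative of each labeling can be found in polynomial time. Use these representatives as every base class. By a union bound over labels, the best Subset Loss increases by at most $\epsilon/4$. Now apply Theorem 2 to fresh examples, with parameters $\epsilon/2$ and $\delta/2$. ∎

### B.2 Proof of Theorem 3

Put $\tau=\alpha/4$ and $\xi=\epsilon\tau/4$. We use the standard approximation of the sign function (see [21]): there is an odd polynomial $p(z)=\sum_ip_iz^i$ of degree $d=O(\Lambda r\log(1/\xi))$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\xi$ on $[1/(\Lambda r),1]$.

Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives $|p(z)|\le(1+\sqrt2)^d$ on the complex unit circle. By Parseval's identity, $\sum_i2^{i+1}p_i^2\le2\cdot12^d$.

Use $c$ orthogonal blocks. For $|v|=j-1$, let $\phi(x,v)$ equal
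$$\big(2^{-(i+1)/2}(\phi_0(x,v)/r)^{\otimes i}\big)_{i\ge0}$$
in block $j$ and zero elsewhere. Then $\|\phi\|\le1$, and its kernel is $[\![|v|=|v'|]\!]/(2-\kappa/r^2)$.

Given $w_1,\dots,w_c$, let block $j$ of $W$ be $\big(2^{(i+1)/2}p_i(w_j/\Lambda)^{\otimes i}\big)_{i\ge0}$. On prefixes of length $j-1$, the function $f'=\langle W,\phi\rangle$ equals $p(f_j/(\Lambda r))$. Thus $f'\in\mathcal F$ with
$$B=2c\cdot12^d=c\,\epsilon^{-O(\Lambda r)}.$$
If all margins of $f$ on $(x,y)$ are at least $1$, then $L_\tau(f';x,y)\le\xi/\tau=\epsilon/4$. Otherwise $L_\tau(f';x,y)\le1$. So $R_\tau(f')\le R^s_{\rm mar}(f)+\epsilon/4$.

Apply Theorem 1 with $n$ large enough that its last two terms sum to at most $\epsilon/4$. Since $1/\tau\le4/\epsilon$, the required resources are as stated. ∎

## Appendix C. Learning guarantees between Hamming and Subset Loss

### C.1 Proof of Theorem 4

Use the features of Theorem 2 and $\tau=\alpha/4$. For each $j$, fix one prefix of length $j-1$ and call its variable $s_j$. If $h$ is label-wise and $s=h(x,\cdot)$, then $s_j=h_j(x)$.

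**A decoder that preserves marginals.** Given $\mu$, define $\bar\mu$ by clipping each $\mu(s_j)$ to $[-1,1]$ and leaving the values of all other monomials unchanged. Put $p_{j,b}=(1+b\bar\mu(s_j))/2$.

Run steps 1 and 2 of the decoder on $\bar\mu$. For the resulting list $A$, define
$$A_{j,b}=\{a\in A:a_j=b\},\qquad g_{a,j}=g_a^{A_{j,a_j}}\cdot\frac{1+a_js_j}2 .$$
These polynomials meet the degree, variable and range bounds of a certificate. At $s=h(x,\cdot)$, with $h$ label-wise and $h(x)=a$, they satisfy $g_{a,j}(s)\ge1$.

While some $\bar\mu(g_{a,j})\le2\tau$, assign $g_a=g_{a,j}$, remove $a$, and recompute. For each surviving $a$, let $g_a$ be the $g_{a,j}$ of least value under $\bar\mu$, and put $q_a=(\bar\mu(g_a)-\tau)/(1-\tau)>0$. If $m=|A_{j,b}|\ge1$, then (2) and $p_{j,b}\le1$ give
$$\sum_{a\in A_{j,b}}q_a\le\frac{(1+(m-1)\tau)p_{j,b}-m\tau}{1-\tau}\le p_{j,b}.$$
The bound by $p_{j,b}$ also holds when $A_{j,b}$ is empty. Summing over $b$ shows that $\rho=1-\sum_aq_a\ge0$.

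Let $Q$ put mass $q_a$ on each survivor. If $\rho>0$, spread the remaining mass according to the product distribution whose $j$-th coordinate equals $b$ with probability $(p_{j,b}-\sum_{a\in A_{j,b}}q_a)/\rho$. Then $Q$ has marginals $p_{j,b}$. Since $Q(a)\ge q_a$ for each survivor, the argument of Appendix A.2 proves (3) with $\bar\mu$ in place of $\mu$.

**The update.** For the observed $y$, put
$$P=(1-\lambda)g_y+\frac\lambda c\sum_j\frac{1+y_js_j}2 .$$
The properties of $Q$ give
$$1-\bar\mu(P)\ge\frac\lambda c\sum_j\Pr_{\hat y\sim Q}[\hat y_j\ne y_j]+(1-\lambda)(1-2\tau)(1-Q(y)).$$
For $h\in\mathcal H$ and $s=h(x,\cdot)$, we also have
$$1-P(s)\le\frac\lambda c\sum_j[\![h_j(x)\ne y_j]\!]+(1-\lambda)[\![h(x)\ne y]\!].$$

Let $\beta_j$ be the coefficient of $s_j$ in $P$. Obtain $\tilde P$ by deleting this monomial whenever $|\mu(s_j)|>1$ and $\beta_j\mu(s_j)>0$. A deleted monomial satisfies $\beta_j(s_j-\bar\mu(s_j))\le0$. A retained one satisfies $\beta_j(\mu(s_j)-\bar\mu(s_j))\le0$. Therefore, with $\mu=\mu_{\theta,x}$ and $\theta^*$ associated with $h$ as in Appendix A.3,
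$$P(s)-\bar\mu(P)\le\tilde P(s)-\mu(\tilde P)=\langle\theta^*-\theta,\Phi(\tilde P,x)\rangle .$$

Update $\theta$ by $\eta\Phi(\tilde P,x)$. Since $\|\Phi(\tilde P,x)\|\le(1-\lambda)G+\lambda/2\le G$, inequality (8) still holds. The difference between the two weighted losses above lies in $[-1,1]$, so the Azuma–Hoeffding step also applies unchanged. Finally, $1-2\tau\ge1/(1+\alpha)$. ∎

### C.2 Proof of Theorem 5

We adapt the usual reduction from pseudorandom functions [22]. Take a pseudorandom family on $\{\pm1\}^d$ whose members $F$ have NAND circuits with $t=\mathrm{poly}(d)$ gates. Let $c=\lceil(4t)^{1/\gamma}\rceil$. Let $\mathcal B_j$ contain the NAND of any two among the inputs, the two constants and the earlier labels.

Draw $x$ uniformly. Let the first $t$ labels be independent uniform signs, and let all remaining labels equal $F(x)$. Some chain evaluates the circuit in its first $t$ labels and then repeats the output gate. Its Hamming Loss is $t/(2c)$.

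With probability $3/4$, the assumed learner therefore achieves
$$R^h(H)\le \frac{t}{2c^\gamma}+\frac18\le\frac14.$$
Its error on each of the first $t$ labels is $1/2$, so its average error on the others is at most $1/4$. A uniformly chosen one of those labels predicts $F$ on a fresh input with overall probability at least $9/16$.

For a truly random function, this probability is at most $1/2+\mathrm{poly}(d)2^{-d}$. The examples can be generated from oracle access to the function, so this contradicts pseudorandomness. ∎

## Appendix D. Lower bounds

### D.1 Proof of Theorem 6

**Upper bound.** Use the features of Theorem 2 with $\tau=\alpha/4$, and take $\mathcal W=\mathbb T$. Its dimension is at most $(cN+1)^k$. Define
$$L(\theta;x,y)=\frac1{1-2\tau}\sup\{1-\mu_{\theta,x}(g): g\text{ is a certificate for }y\}.$$
This loss is finite and convex in $\theta$. By (3), it dominates the Subset Loss of the decoded classifier, which proves the left side of (5). Inequality (7) proves the right side.

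**The hard class.** Put $m=\lfloor1/(20\alpha)\rfloor$, $\ell=\lfloor c/m\rfloor$ and $N'=\lfloor N/2\rfloor$. Form $m$ disjoint blocks of $\ell$ labels. Each unused label has only the constant base classifier $-1$.

An input $x$ specifies, for each block $i$, a label $j_i$ in that block and a vector $\xi_i\in\{\pm1\}^{N'}$. A base classifier for label $j$ in block $i$ is given by $(\sigma_j,t_j)\in\{\pm1\}\times[N']$. It returns $\sigma_j\xi_i(t_j)$ if $j=j_i$, and $-1$ otherwise. Let $u(x,h)\in\{\pm1\}^m$ list the predictions of $h$ on the labels $j_1,\dots,j_m$.

Consider a relaxation satisfying (5) with the weaker right side $\min_hR^s(h)+\alpha$.

**Step 1: a parameter for each classifier.** Given finitely many real convex functions on a convex set, either they are simultaneously negative at some point, or some convex combination of them is nonnegative everywhere [26, Theorem 21.1]. Fix $h$ and apply this to the functions
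$$L(w;x,y)-[\![h(x)\ne y]\!]-2\alpha.$$
The second alternative would give a distribution violating the assumed upper bound. Hence there is $w_h\in\mathcal W$ with
$$L(w_h;x,y)\le[\![h(x)\ne y]\!]+2\alpha\quad\text{for all }x,y.\tag{9}$$

**Step 2: a low-rank matrix.** Fix $x$. Let $y^0$ be the all-negative vector, and let $y^i$ be positive only at $j_i$. The uniform distribution on $(x,y^0),\dots,(x,y^m)$ has Bayes loss $m/(m+1)$. By the left side of (5), the concave functions $z_i(w)=1-L(w;x,y^i)$ satisfy $\sum_{i=0}^mz_i\le1$ on $\mathcal W$.

If a real concave function lies below a real convex function on a convex subset of $\mathbb R^q$, some affine function lies between them. This follows from Fenchel duality [26, Theorem 31.1]. So there is an affine $a_x$ with
$$z_0\le a_x\le1-\sum_{i=1}^mz_i\quad\text{on }\mathcal W .$$
The matrix $E(x,h)=a_x(w_h)$ has rank at most $q+1$. By (9) and $2m\alpha\le0.1$, we have $E(x,h)\in I(u(x,h))$, where
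$$I(u)=\begin{cases}[0.9,\,1.1]&\text{if $u$ has no positive entry,}\\ [-0.1,\,0.1]&\text{if $u$ has exactly one positive entry,}\\ [-0.1,\,1.1]&\text{otherwise.}\end{cases}$$

**Step 3: a dual polynomial.** We use the following fact [25]. If a univariate polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,m$, and its derivative has magnitude at least $\beta$ somewhere in $[0,m]$, then its degree is at least $\sqrt{\beta m/(\beta+b_2-b_1)}$.

Let $\mathcal K$ be the compact convex set of functions $P$ on $\{\pm1\}^m$ with $P(u)\in I(u)$ for all $u$. Suppose a polynomial is within $0.1$ of $\mathcal K$ in the supremum norm. Averaging it over inputs with a given number of positive entries yields a univariate polynomial $p$ of no larger degree. It satisfies $p(i)\in[-0.2,1.2]$ for $i=0,\dots,m$, and $p(0)-p(1)\ge0.6$. Its degree is therefore at least $d=\sqrt{0.3m}$.

Thus $\mathcal K$ has distance at least $0.1$ from the space of polynomials of degree less than $d$. Separation gives a function $\psi$ such that, for uniform $u$,
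$$\mathbb E|\psi|=1,\qquad\hat\psi(S)=0\ \text{ for }|S|<d,\qquad\mathbb E[\psi P]\ge0.1\ \text{ for all }P\in\mathcal K.$$
Draw $x$ and $h$ uniformly and independently. For each fixed $h$, the vector $u(x,h)$ is uniform, and the function $u\mapsto\mathbb E[E(x,h)\mid u(x,h)=u]$ belongs to $\mathcal K$. With $\Psi(x,h)=\psi(u(x,h))$, we obtain
$$\mathbb E[\Psi E]\ge0.1.\tag{10}$$

**Step 4: the operator norm.** For $j$ in block $i$ and $t\in[N']$, define
$$X_{j,t}(x)=\sqrt\ell\,[\![j_i=j]\!]\,\xi_i(t),\qquad Y_{j,t}(h)=\sqrt{N'}\,\sigma_j[\![t_j=t]\!].$$
Within a block, each family is orthonormal and has mean zero. Different blocks are independent, and
$$u_i=(\ell N')^{-1/2}\sum_{j\in\text{block }i}\ \sum_{t\in[N']}X_{j,t}Y_{j,t}.$$
Let $\omega$ select one pair $(j,t)$ from each block in a set $S_\omega\subseteq[m]$. The corresponding products $X_\omega$ form an orthonormal system, as do the products $Y_\omega$. Expanding $\psi$ gives
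$$\Psi=\sum_\omega\hat\psi(S_\omega)\,(\ell N')^{-|S_\omega|/2}X_\omega Y_\omega .$$
Up to signs, this is a singular value decomposition with respect to the uniform measures. Since $|\hat\psi(S)|\le1$, the operator norm of $\Psi$ is at most $(\ell N')^{-d/2}$.

In the same normalization, $E$ has Hilbert–Schmidt norm at most $1.1$, and hence trace norm at most $1.1\sqrt{q+1}$. Together with (10), this yields
$$q+1\ge(\ell N')^{d}/121 .$$
Finally, $\ell\ge\lfloor20\sqrt c\rfloor\ge3\sqrt c$ and $N'\ge N/3$, so $\ell N'\ge\sqrt{cN}$. Also $m\ge1/(40\alpha)$, so $d/2\ge1/(24\sqrt\alpha)$. ∎

### D.2 Proof of Theorem 7

**Part 1.** Minimum vertex cover on cubic graphs is NP-hard to approximate within some constant $1+\alpha_0>1$ [27]. Given such a graph, create one label per edge. For each vertex $i$, create an example at $(i,i^2)$ whose positive labels are its incident edges. For each edge, create an example at the midpoint of its endpoints, with all labels negative. Let $D$ be uniform on these examples.

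A halfplane containing both endpoints of an edge contains their midpoint. Every label-wise halfplane classifier therefore errs on one of these three examples. Take all misclassified vertices, and one endpoint for each misclassified midpoint. This is a vertex cover no larger than the number of errors.

Conversely, let $C$ be a vertex cover. Each edge has at most one endpoint outside $C$. For that edge's label, choose a halfplane containing this endpoint and no other example, or containing no example if there is no such endpoint. This is possible because the vertices are in strictly convex position. The resulting classifier errs only on vertices in $C$.

The minimum number of errors thus equals the vertex cover number. Run a proper learner with $\alpha=\alpha_0/2$ and with $\epsilon$ equal to $\alpha_0/2$ divided by the number of examples. Its output yields a $(1+\alpha_0)$-approximate cover in randomized polynomial time.

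**Part 2.** Let $c=t$, and let every base class consist of the $N$ coordinate functions. Given an example $(x,b)$, draw $y\in\{\pm1\}^t$ uniformly subject to $\prod_jy_j=b$.

If $b$ is a random label, then $y$ is uniform and independent of $x$. Every classifier has accuracy exactly $2^{-t}$.

If $b$ is a noisy parity, the classifier that outputs its $t$ relevant coordinates has accuracy $\frac34\cdot2^{1-t}=\frac32\cdot2^{-t}$. With $\alpha=\epsilon=2^{-t-3}$, the learner attains accuracy at least $\frac54\cdot2^{-t}$ with probability at least $3/4$. Testing on $2^{O(t)}$ fresh examples distinguishes the two cases. ∎
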